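# Power Allocation Games in Interference Relay Channels: How Many Nash Equilibria Can a Fixed-Gain Relay Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two interfering links share $Q$ frequency bands and an amplify-and-forward relay with fixed gains. Each transmitter selfishly divides its power among the bands. For $Q=2$, the resulting game is known to have one or three Nash equilibria for generic channels. We ask how large this number can be for arbitrary $Q$. We prove that a generic game has at most $3^Q-2^{Q+1}+2$ equilibria, and that the numbers occurring in generic games are exactly the positive odd integers up to this bound. No assumption is made on the signal-to-noise ratios, the strength of the interference, or the symmetry of the network. The results also apply to the two-user parallel interference channel without a relay. An example shows that switching on a relay can raise the number of equilibria from one to the maximum.

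## I. Introduction

An analog repeater is a cheap way to assist uncoordinated links, in wired as well as wireless networks. Since it forwards interference along with the useful signals, it also changes the operating points at which selfish transmitters can settle. Belmega, Djeumou and Lasaulce [1] modeled this situation as a power allocation game on a multi-band interference relay channel. For a zero-delay scalar amplify-and-forward (ZDSAF) relay with fixed gains and two bands, they showed that there are almost surely one or three Nash equilibria (NE) [1, Theorem 4.5 and the discussion after it].

In this paper, we determine what replaces "one or three" for $Q$ bands. For two users and generic parameters, the answer is any positive odd number up to

$$F(Q)=3^Q-2^{Q+1}+2 .$$

The values for $Q=2,3,4,5$ are $3,13,51,181$.

Besides [1], the closest work is by Rose, Perlaza and Debbah [2]. They obtain the two-band count without a relay and note that the number of NE in more general settings is unknown. For arbitrary $Q$, sufficient conditions for uniqueness are given in [3][4][5], and frequency-division equilibria under strong interference appear in [5]. The equilibrium conditions form a linear complementarity problem [4]. Counting supports, as in the general theory [6], gives the bound $(2^Q-1)^2$ for generic games. We know of no earlier sharp bound for any $Q\ge3$.

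The corresponding extremal question for bimatrix games is studied in [7][8]. We borrow two ideas from these areas. Our parity argument uses complementary cones [6], and Lemma B.4 adapts the principle that adjacent equilibria have opposite index [8][9].

Sec. II presents the model. Sec. III classifies equilibria by the way they occupy the bands. Sec. IV states the main results, Sec. V illustrates the effect of the relay, and Sec. VI concludes. The longer proofs are in the appendices.

## II. System Model

Source $i\in\{1,2\}$ has power budget $P_i>0$ and communicates with destination $i$ over $Q\ge2$ bands. Destinations treat interference as noise. In each band, the relay multiplies its observation by a constant $A_r$. Omitting the band superscript, the overall gain from source $i$ to destination $j$ is $\tilde h_{ij}=h_{ij}+A_rh_{ir}h_{rj}$. With noise powers $N_1,N_2,N_r$, set

$$n_q=\frac{N_1+A_r^2|h_{r1}|^2N_r}{|\tilde h_{11}|^2},\quad a_q=\frac{|\tilde h_{21}|^2}{|\tilde h_{11}|^2},\quad m_q=\frac{N_2+A_r^2|h_{r2}|^2N_r}{|\tilde h_{22}|^2},\quad b_q=\frac{|\tilde h_{12}|^2}{|\tilde h_{22}|^2}.$$

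If the sources put powers $x_q$ and $y_q$ in band $q$, their utilities are the rates of [1, Sec. IV-C]:

$$u_1=\sum_q\log_2\Big(1+\frac{x_q}{n_q+a_qy_q}\Big),\qquad u_2=\sum_q\log_2\Big(1+\frac{y_q}{m_q+b_qx_q}\Big).$$

Best responses are given by water-filling. Thus $(x,y)$ is an NE if and only if there are water levels $v=(\mu,\nu)$ such that

$$x_q=(\mu-n_q-a_qy_q)^+,\quad y_q=(\nu-m_q-b_qx_q)^+,\quad \sum_qx_q=P_1,\quad\sum_qy_q=P_2. \tag{1}$$

For nonempty sets of bands $S,T$, the *support system* $(S,T)$ consists of the two budget equations together with

- $n_q+x_q+a_qy_q=\mu$ on $S$, and $x_q=0$ off $S$;
- $m_q+y_q+b_qx_q=\nu$ on $T$, and $y_q=0$ off $T$.

Its $2Q$ *margins* are $x_q$ for $q\in S$, the slacks $n_q+a_qy_q-\mu$ for $q\notin S$, and the analogous quantities for user 2. A solution is an NE exactly when its margins are nonnegative.

*Definition 2.1:* [Generic game] A game with positive parameters is *generic* if:

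1. $a_qb_q\ne1$ for all $q$, and the numbers $c_q=1/(1-a_qb_q)$ have no sum over a nonempty set of bands in $\{0,-1,\dots,-Q\}$;
2. the $n_q$ are distinct, and so are the $m_q$;
3. every support system is nonsingular and has nonzero margins.

For given budgets, this excludes the zeros of finitely many rational functions of $(a,b,n,m)$. None is identically zero, as one sees at $a=b=0$. Hence the game is almost surely generic when the gains $h_{ij}$ have a joint density. Near a generic game, the number of NE is constant.

**Notational conventions**

Band $q$ is *weak* if $a_qb_q<1$, so that $c_q>1$. It is *strong* if $a_qb_q>1$, so that $c_q<0$. At an NE, a band is *shared* if both users use it and *idle* if neither does. By (1), band $q$ is idle exactly when $v\le(n_q,m_q)$. Vector inequalities, strict or not, hold in each coordinate. We define the following functions of $v$:

$$s_q=\mu-n_q,\quad t_q=\nu-m_q,\quad \xi_q=c_q(s_q-a_qt_q),\quad \eta_q=c_q(t_q-b_qs_q).$$

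They satisfy

$$s_q=\xi_q+a_q\eta_q,\qquad t_q=\eta_q+b_q\xi_q. \tag{2}$$

For two equilibria $E,E'$, the symbol $\Delta$ denotes the primed value minus the unprimed one.

## III. Occupancy Words

### A. Words that exclude each other

The *word* of an NE is the element of $\{1,2,B\}^Q$ whose $q$th letter is $1$ if $y_q=0$, is $2$ if $y_q>0=x_q$, and is $B$ if the band is shared. In particular, idle bands receive the letter 1. A word is *vacant* if no NE has it. The words $1\cdots1$ and $2\cdots2$ are always vacant.

*Lemma 3.1: Suppose an NE $E'$ has $y'=0$ on a set $S$, and $x'_q>0$ whenever $y'_q>0$. Then no NE has $x=0$ off $S$. The same holds with the users exchanged.*

*Proof:* Suppose $E$ has $x=0$ off $S$. Since $y$ and $y'$ have the same sum, some $q$ in the support of $y'$ has $y'_q\ge y_q$. Then $q\notin S$ and $x'_q>0$, so

$$\mu'=n_q+x'_q+a_qy'_q>n_q+a_qy_q\ge\mu.$$

For $k\in S$ we get $x'_k=(\mu'-n_k)^+\ge x_k$. Thus $x'$ spends at least $P_1$ on $S$, contradicting $x'_q>0$. ∎

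For each nonempty proper set $S$, it follows that at most one of the words

$$(1\text{ on }S,\ 2\text{ off }S),\qquad(1\text{ on }S,\ B\text{ off }S),\qquad(B\text{ on }S,\ 2\text{ off }S) \tag{3}$$

is not vacant. We call each such triple a *slot*. Each word containing all three letters (a *three-letter word*) forms a slot on its own, and so does $B\cdots B$. The number of slots is

$$(2^Q-2)+(3^Q-3\cdot2^Q+3)+1=F(Q).$$

A slot is *empty* if all its words are vacant.

### B. Equilibria with the same word

Let the game be generic. At an NE with word $\pi$, the pair $(x_q,y_q)$ equals $(s_q^+,0)$, $(0,t_q)$ or $(\xi_q,\eta_q)$ according as $\pi_q$ is $1$, $2$ or $B$. Let $(X_\pi(v),Y_\pi(v))$ be the sum of these expressions, for any $v\in\mathbb R^2$. Away from kinks, its Jacobian is

$$\begin{pmatrix}\kappa+\gamma&\alpha\\ \beta&\delta\end{pmatrix},\qquad \gamma=\sum_{\pi_q=B}c_q,\quad \alpha=-\sum_{\pi_q=B}c_qa_q,\quad\beta=-\sum_{\pi_q=B}c_qb_q .$$

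Here $\delta=k_2+\gamma$, where $k_2$ is the number of letters 2, and $\kappa=\kappa(\mu)$ counts the bands with letter 1 and $n_q<\mu$. Write $D_\pi=(\kappa+\gamma)\delta-\alpha\beta$.

If $\pi$ contains $B$, genericity gives $\delta\ne0$. It also gives $D_\pi\ne0$, because $D_\pi$ is the determinant of a support system after the powers are eliminated. We orient the line $L_\pi=\{Y_\pi=P_2\}$ by the vector $\tau_\pi=(\delta,-\beta)$. Along this line, $X_\pi$ is convex, and its derivative in the direction $\tau_\pi$ is the nondecreasing function $D_\pi$.

Say that band $q$ is *above* band $k$ if $(n_q,m_q)>(n_k,m_k)$. A band is *top* if no band is above it. The band $q_0$ with the largest $m_q$ is top.

*Lemma 3.2: A word belongs to at most two NE. If it belongs to two, the one with smaller $\mu$ has an idle band. At any NE with an idle band, some top band is idle, no top band is shared, and $q_0$ has letter 1.*

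*Proof:* If $\pi$ has no $B$, the budgets determine $v$. Otherwise $X_\pi-P_1$ is convex on $L_\pi$ and has no flat piece, so it has at most two zeros. Between two zeros lies a kink $\mu=n_q$ with $\pi_q=1$. This band is idle at the zero with smaller $\mu$.

If $q$ is idle, so is every band above it. Moreover, $q$ is above every shared band, and $\nu\le m_q\le m_{q_0}$. ∎

A word with two NE is *double*, and the NE with smaller $\mu$ is its *lower* NE. For each double word, fix a top band that is idle in its lower NE. While discussing that double word, we write $\omega^*$ for a word $\omega$ with the letter 1 on this band replaced by $B$. Any NE with a starred word has levels $v'>v$, where $v$ belongs to the lower NE.

Call a double word *regular* if $\delta>0$ and $\beta\ge0$.

*Lemma 3.3: If $\pi$ is a regular double word, the slot of $\pi^*$ is empty. Different regular double words give different slots.*

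*Proof:* Let $E$ be the lower NE. An NE with word $\pi^*$ would satisfy

$$P_2=Y_{\pi^*}(v')>Y_\pi(v')>Y_\pi(v)=P_2,$$

so $\pi^*$ is vacant. If $\pi^*$ is the second or third word of a triple (3), then $E$ satisfies the hypothesis of Lemma 3.1 or of its mirror image. This makes the other two words vacant. It also prevents the second and third words of one triple from both arising in this way. Finally, $\pi^*$ determines $\pi$, since it has the letter $B$ on exactly one top band. ∎

## IV. Number of Nash Equilibria

### A. Upper bound

*Theorem 4.1:* [Upper bound for fixed-gain ZDSAF] *A generic two-user game on $Q$ bands has at most $F(Q)$ Nash equilibria.*

The proof is in Appendix B. By Sec. III, the number of NE equals

$$F(Q)+\#\{\text{double words}\}-\#\{\text{empty slots}\}. \tag{4}$$

Lemma 3.3 offsets the regular double words. The others involve shared weak bands, and they account for most of the work.

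### B. Tightness

*Theorem 4.2:* [Extremal games] *Suppose all bands are identical, $a_q=b_q=a>Q-1$, and $P_1=P_2$. Every generic game sufficiently close to this one has exactly $F(Q)$ Nash equilibria.*

*Proof:* Consider a word with $k_1\ge1$ letters 1, $k_2\ge1$ letters 2 and $k_B$ letters $B$. We seek an NE with this word and no idle band. Put $h=k_B/(a-1)<1$. The difference and the sum of the budget equations are

$$(k_1-h)s=(k_2-h)t,\qquad k_1s+k_2t+\frac{k_B}{a+1}(s+t)=2P_1 .$$

This system is nonsingular, and its solution has $s,t>0$. All margins are positive if $s<at$ and $t<as$. These conditions are equivalent to $k_2+k_B<ak_1$ and $k_1+k_B<ak_2$, which hold because $a>Q-1$.

There are $3^Q-2^{Q+1}+1$ such words. The word $B\cdots B$ gives one more nonsingular system, with $s=t>0$ and positive margins. All $F(Q)$ equilibria persist under small perturbations, and Theorem 4.1 excludes any others. ∎

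### C. All possible numbers

*Theorem 4.3:* [Possible numbers of NE] *An integer is the number of NE of some generic two-user game on $Q$ bands if and only if it is odd and lies between $1$ and $F(Q)$. Each such value occurs on a nonempty open set of parameters.*

The proof is in Appendix A. For $Q=2$, we recover the generic counts of [1][2].

## V. An Illustrative Example

*Effect of the relay.* Take identical bands with

$$h_{11}=h_{22}=h_{1r}=h_{r2}=1,\qquad h_{12}=h_{21}=\tfrac12,\qquad h_{2r}=h_{r1}=0,$$

and let $P_2=(4Q+1)P_1$. With the relay off, $a_q=b_q=1/4$. Water-filling is a Euclidean projection [5], so the best responses are contractions and the NE is unique.

Now let the relay have enough power to use $A_r=2Q$. Then $a_q=1/4$ and $b_q=(4Q+1)^2/4$. Measuring the power of user 2 in units of $4Q+1$ gives equal budgets and $a_q=b_q=Q+1/4$, so Theorem 4.2 applies. For almost all nearby channels, switching on the relay therefore raises the number of NE from $1$ to $F(Q)$.

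*Stability.* Consider alternating best responses near the equilibria constructed in Theorem 4.2. The $2^Q-2$ equilibria without a shared band are stable, since the best responses are locally constant. All the others are unstable:

- With two or more shared bands, a small transfer of power between two of them is multiplied by $a^2>1$ in each round.
- With exactly one shared band, $Q\ge3$. A small change of power in that band is multiplied by $a^2k_1k_2/((k_1+1)(k_2+1))\ge a^2/4>1$.

## VI. Conclusion

For two users and a fixed-gain relay, the numbers of NE of generic $Q$-band games are exactly the positive odd integers up to $3^Q-2^{Q+1}+2$. Some genericity assumption is necessary, since a continuum of NE can already occur for two bands [1]. We have not determined the largest number of stable equilibria. Nor have we treated more than two users or the other relaying protocols of [1].

## Appendix A: Proof of Theorem 4.3 (Possible numbers of NE)

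**Oddness.** This part does not use Theorem 4.1. Fix the cross gains $(a,b)$ of a generic game, and vary $z=(n,m,P_1,P_2)$. For each support system, the map from $z$ to the levels and margins is a linear isomorphism of $\mathbb R^{2Q+2}$. The condition that the margins be nonnegative thus defines a cone with $2Q$ facets. For generic $z$, the number of NE is the number of cones containing $z$.

The facets that meet $\{P_1,P_2>0\}$ coincide in pairs. The facet $x_j=0$ of $(S,T)$ is the facet of $(S\setminus\{j\},T)$ on which the corresponding slack vanishes, and likewise for user 2.

Join two generic positive points by a segment. After slightly moving its ends, we may assume that it crosses the facet hyperplanes transversally and never meets two distinct ones at once. At a crossing, each affected pair of cones changes the count by $0$ or $\pm2$. If $n_1,m_1$ are much smaller than the other noise levels, both users always choose band 1 and the NE is unique. Hence the count is always odd.

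**Intermediate values.** We show that, for almost all $(a,b)$, at most one pair changes the count at each crossing.

Consider the pair defined by $x_j=0$ in $(S,T)$, where $|S|\ge2$. If $S\cap T=\emptyset$ or $|T|=1$, the game with the users confined to $S$ and $T$ has a unique NE. The two cones then have disjoint interiors, so this pair does not change the count.

In the remaining case, let $\Pi_S$ be the orthogonal projection onto the zero-sum vectors supported on $S$. At $b=0$,

$$\frac{\partial x_j}{\partial n_k}=-(\Pi_S)_{jk},\qquad \frac{\partial x_j}{\partial m_k}=\sum_{q\in S\cap T}(\Pi_S)_{jq}\,a_q\,(\Pi_T)_{qk}.$$

These expressions are not identically zero for $k\in S$ and $k\in T$, respectively. The coefficients of the linear form $x_j(z)$ are rational in $(a,b)$. For almost all $(a,b)$, this form therefore involves $n_k$ exactly for $k\in S$ and $m_k$ exactly for $k\in T$. Its hyperplane determines $(S,T)$. It also determines the vanishing power, because the margins of one system are linearly independent. The same argument applies to user 2.

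Choose such $(a,b)$ near a game of Theorem 4.2. Along a segment from a point with one NE to a point with $F(Q)$, the count takes every intermediate odd value at generic points. Local constancy and Theorem 4.1 complete the proof. ∎

## Appendix B: Proof of Theorem 4.1 (Upper bound)

**Definitions**

Call a band *free* if it is weak and not top, and let $W$ be the number of free bands. The *label* of a word is its restriction to the other bands. The $3^W$ words with a given label form a *group*.

A group is *uncoupled* if its label has no $B$. It is *coupled* if its label has a $B$ but none on a top band. In a coupled group, every $B$ of the label is on a strong band. By Lemma 3.2, a double word lies in a group of one of these two kinds and has letter 1 on $q_0$.

At an NE, a free band $w$ that is not idle satisfies

$$\eta_w<0<\xi_w\ \ (\text{letter }1),\qquad \xi_w<0<\eta_w\ \ (\text{letter }2),\qquad \xi_w,\eta_w>0\ \ (\text{letter }B). \tag{5}$$

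**Two counting lemmas**

*Lemma B.1: A group whose letter on $q_0$ is $2$ or $B$ has at most $2W^2+1$ NE.*

*Proof:* The group has no double word, and its NE have no idle band. The $2W$ lines $\xi_w=0$ and $\eta_w=0$ cut the plane into at most $2W^2+W+1$ regions. By (5), each region contains the levels of at most one NE of the group, and the wedges $\{\xi_w<0,\eta_w<0\}$ contain none. By (2), the wedge of $w$ contains a region whose closure has greatest element $(n_w,m_w)$. These $W$ regions are distinct. ∎

*Lemma B.2: Let $j$ be the number of words in $\{1,2,B\}^W$ with at least two letters $B$. An uncoupled group with $W\ge1$ has at most $2j+1$ NE, and its words with at most one $B$ are not double. For $W=2,3,4$, the bound is $3,15,67$.*

*Proof:* In this group, a word without $B$ has $D=\kappa k_2\ge0$. A word with a single $B$, on band $w$, has

$$D=(\kappa+c_w)(k_2+c_w)-c_w^2a_wb_w>0.$$

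Neither kind of word is double.

For given $v$, the two equations (1) of a weak band have the unique solution

$$x_w=\min(s_w,\xi_w)^+,\qquad y_w=\min(t_w,\eta_w)^+.$$

Sum these over the free bands, and add the terms $(s_q^+,0)$ and $(0,t_q)$ of the label, to obtain $(X(v),Y(v))$. Wherever it is positive, $Y$ is strictly increasing in $\nu$, and it takes every positive value. Hence $Y=P_2$ defines a continuous piecewise affine function $\nu(\mu)$.

The NE of the group are distinct zeros of $f(\mu)=X(\mu,\nu(\mu))-P_1$. By genericity, $f$ has a nonzero derivative at each of them. On each piece, $f$ agrees with $X_\pi-P_1$ on $L_\pi$ for some word $\pi$. Its slope there is $D_\pi/\delta$, with $\delta>0$.

A zero with negative left derivative therefore requires a word with at least two letters $B$. By convexity, each word supplies at most one such zero. Between any two zeros with positive derivative lies a zero with negative left derivative. The total is thus at most $j+(j+1)$. ∎

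**Comparing equilibria in a coupled group**

Fix a coupled group. Summing over the letters $B$ of its label, put

$$C=\sum|c_q|,\qquad\alpha_0=\sum|c_q|a_q,\qquad\beta_0=\sum|c_q|b_q .$$

These bands are strong, so the Cauchy–Schwarz inequality gives $\alpha_0\beta_0>C^2$. Let $\delta_0\ne0$ be the number of letters 2 in the label, minus $C$.

If $\delta_0<0$, set $\rho=\sqrt{\alpha_0/\beta_0}$. If $\delta_0>0$, choose $\rho$ larger than $C/\beta_0$ and larger than every $a_w$. In both cases

$$\rho\beta_0-C>0,\qquad \alpha_0+\rho\delta_0>0. \tag{6}$$

For each free band $w$, define two letters $\ell_w,o_w$ and a power $g_w$ by

$$(\ell_w,o_w,g_w)=\begin{cases}(2,1,y_w)&\text{if }\rho\ge a_w,\\(1,2,x_w)&\text{if }\rho<a_w.\end{cases}$$

Thus $g_w$ is the power of user $\ell_w$, and $o_w$ is the other user.

*Lemma B.3: Let $E$ be an NE of the group, and let $E'$ be an NE with $v'>v$. Suppose their labels agree except possibly on a band that is idle in $E$. Then $g'_w<g_w$ for some free band $w$. In $E$, this band is not idle and does not have letter $o_w$. In $E'$, it does not have letter $\ell_w$.*

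*Proof:* The budgets give $\sum_q(\Delta x_q+\rho\Delta y_q)=0$. The letters $B$ and 2 in the label of $E$ contribute

$$(\rho\beta_0-C)\Delta\mu+(\alpha_0+\rho\delta_0)\Delta\nu>0 .$$

Its letters 1, including the possible exceptional band, contribute nonnegative terms. So some free band has $\Delta x_w+\rho\Delta y_w<0$.

Suppose $\ell_w=2$ and $\Delta y_w\ge0$. Then $\Delta x_w<0$, so $x_w>0$. By (1), $\Delta x_w+a_w\Delta y_w\ge\Delta\mu>0$. This contradicts $\rho\ge a_w$.

Suppose $\ell_w=1$ and $\Delta x_w\ge0$. Then $\Delta y_w<0$, and similarly $b_w\Delta x_w+\Delta y_w\ge\Delta\nu>0$. This contradicts $\rho<a_w<1/b_w$.

Hence $g'_w<g_w$. Now $g_w=0$ if the band is idle or has letter $o_w$ in $E$. If it has letter $\ell_w$ in $E'$, then user $\ell_w$ has a higher water level and no interference there, so $g'_w\ge g_w$. ∎

In particular, the band $w$ cannot have the same letter 1 or 2 in both equilibria. Applying the lemma to a lower NE also gives the following rule.

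**(R)** *Let $\pi$ be a double word of a coupled group, and let $\omega$ be obtained by replacing each $B$ on a free band $w$ with $\ell_w$. Then $\omega^*$ is vacant.*

**Neighboring words in a coupled group**

A *corner* is a word with no $B$ on a free band. An *edge* is a word with exactly one such $B$, say on $w$. Its *$i$-end*, for $i\in\{1,2\}$, is the corner obtained by putting $i$ on $w$. Since $c_w>1$, an edge has a larger $\delta$ than either of its ends.

*Lemma B.4: In a coupled group:*

1. *Every double corner is regular.*
2. *If the 2-end of an edge is double, the edge is vacant.*
3. *A double edge with $\beta\le0$ has $\ell_w=2$.*
4. *If a double edge has $\delta>0$, its 2-end is vacant. If it has $\delta<0$, its $o_w$-end is vacant.*

*Proof:* We drop the subscript $w$ from $a,b,c,s,t,\xi,\eta$.

*Part 1.* A corner has $D=(\kappa-C)(k_2-C)-\alpha_0\beta_0$. If $D\ge0$, the product of the diagonal entries exceeds $C^2$. Both entries are at least $-C$, so both are positive. Thus $D\ge0$ makes all four entries of the Jacobian positive. A double word has $D>0$ at one of its NE, which proves part 1.

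*Joining an edge to an end.* Let $\pi$ be an edge and $\pi'$ its $i$-end. If $i=1$, replace the term $s^+$ of band $w$ in $X_{\pi'}$ by $s$, and count $w$ in $\kappa$. This changes nothing at an NE where $w$ is not idle. The Jacobian of $\pi$ is then that of $\pi'$ plus the singular matrix

$$c\begin{pmatrix}ab&-a\\-b&1\end{pmatrix}\ \ (i=1),\qquad c\begin{pmatrix}1&-a\\-b&ab\end{pmatrix}\ \ (i=2).$$

Adding either matrix to one with positive entries increases the determinant. At any given $\mu$, we therefore have

$$D_{\pi'}\ge0\ \Longrightarrow\ D_\pi>0. \tag{7}$$

Let $e=\eta$ if $i=1$, and $e=\xi$ if $i=2$. By (2), both $X_\pi-X_{\pi'}$ and $Y_\pi-Y_{\pi'}$ are constant multiples of $e$. It follows that $\nabla e\cdot\tau_\pi=\nabla e\cdot\tau_{\pi'}$.

Suppose this number is positive. Then $L_\pi$ and $L_{\pi'}$ cross $\{e=0\}$ at the same point $J$, and $X_\pi(J)=X_{\pi'}(J)$. By (5), the NE of $\pi$ come after $J$ on $L_\pi$. The NE of $\pi'$ in which $w$ is not idle come before $J$ on $L_{\pi'}$. We claim that

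$$\text{if }\nabla e\cdot\tau_\pi>0\text{ and }\pi\text{ is double, then }\pi'\text{ is vacant.} \tag{8}$$

Indeed, $J$ precedes both zeros of the convex function $X_\pi-P_1$. So $X_\pi(J)>P_1$ and $D_\pi(J)<0$. By (7), $D_{\pi'}(J)<0$. Convexity then gives $X_{\pi'}>P_1$ everywhere before $J$.

It remains to exclude an NE of $\pi'$ with $w$ idle. Its levels would be strictly below those of any NE of $\pi$. Every other free band has the same letter 1 or 2 in both equilibria, contradicting Lemma B.3. This proves (8).

*Part 2.* Here $i=2$. By part 1, the corner $\pi'$ has $\nabla\xi\cdot\tau_{\pi'}=c(\delta+a\beta)>0$. Both of its NE precede $J$, so $X_{\pi'}(J)>P_1$ and $D_{\pi'}(J)>0$. By (7) and convexity, $X_\pi>P_1$ everywhere after $J$.

*Part 3.* Suppose that $\beta=\beta_0-cb\le0$ and $\ell_w=1$. Then $\rho=\sqrt{\alpha_0/\beta_0}<a$, so $\alpha_0<a^2cb<ca$. Consequently

$$C<\sqrt{\alpha_0\beta_0}<c\sqrt{ab}<c.$$

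By the inequality of arithmetic and geometric means,

$$\alpha\beta=(ca-\alpha_0)(cb-\beta_0)\le\big(c\sqrt{ab}-\sqrt{\alpha_0\beta_0}\big)^2<(c-C)^2=\gamma^2 .$$

Since $\gamma>0$, we get $D_\pi>0$ everywhere, so the edge is not double.

*Part 4.* We apply (8) in four cases.

- If $\delta>0$ and $\beta\ge0$, then $\nabla\xi\cdot\tau_\pi=c(\delta+a\beta)>0$.
- If $\delta>0$ and $\beta<0$, then $\tau_\pi>0$, and $\ell_w=2$ by part 3. Lemma B.3, applied to the two NE of $\pi$, shows that $\eta$ decreases along $\tau_\pi$. Since $s=\xi+a\eta$ increases, $\xi$ increases.
- If $\delta<0$ and $\beta>0$, then $\tau_\pi<0$. Lemma B.3 shows that $g_w$ increases along $\tau_\pi$. This power is given by the function $e$ of the $o_w$-end.
- If $\delta<0$ and $\beta\le0$, then $o_w=1$ by part 3, and $\nabla\eta\cdot\tau_\pi=-c(b\delta+\beta)>0$. ∎

**The case $W\ge3$**

Fix the letters on the $k=Q-W-1$ bands that are neither free nor $q_0$. This defines a *block* of three groups. We show that each block has at most $3^{W+1}$ NE, and at most $3^{W+1}-2^{W+2}$ if the fixed letters contain no $B$. Summing over the blocks then gives at most

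$$3^k3^{W+1}-2^k2^{W+2}=3^Q-2^{Q+1}<F(Q).$$

For $W\ge5$, Lemmas 3.2 and B.1 bound every block by $2(2W^2+1)+2\cdot3^W$. This suffices, because $4W^2+2+2^{W+2}\le3^W$.

For $W=4$, the same bound is $228\le243$. If the fixed letters contain no $B$, Lemma B.2 improves it to $33+33+67=133\le179$.

For $W=3$, first suppose the fixed letters contain no $B$. Two of the three groups are then uncoupled, so the block has at most $15+15+19=49=81-32$ NE.

For the other blocks, Lemma B.1 leaves us to show that the group with letter 1 on $q_0$ has at most $81-38=43$ NE. This is clear if it has no double word, so assume it is coupled. Its number of NE is 27, plus the number of double words, minus the number of vacant words. We use three observations.

- Seven words have at least two letters $B$ on the free bands.
- By Lemma B.4(2), each double corner other than $(1,1,1)$ gives a vacant edge. These edges are distinct, since an edge has only one 2-end.
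- Each corner is an end of three edges. By Lemma B.4(4), $d\le12$ double edges give at least $d/3$ vacant corners, for a net contribution of at most 8.

The group thus has at most $27+7+1+8=43$ NE.

**The case $W\le2$**

We use (4). In coupled groups, regular double words receive the empty slots of Lemma 3.3. To each irregular double word we assign a vacant word, either in its own group or a starred version of a word in its group.

A starred word has exactly one $B$ on a top band, so it identifies the group from which it came. An unstarred word of a coupled group has no such $B$. It therefore suffices to check that the assigned words are distinct within each group. Every assigned word contains $B$, and it forms an empty slot if it also contains 1 and 2. From now on, we name the words of a group by their letters on the free bands.

*Subcase $W=0$.* Every double word is a corner of a coupled group, and hence is regular. Lemma 3.3 proves the bound.

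*Subcase $W=1$.* Uncoupled groups have no double word, by Lemma B.2. In a coupled group, only the edge $(B)$ can be an irregular double word. The label then contains both $B$ and 1.

Assign to this edge the vacant end given by Lemma B.4(4). This is a three-letter word unless $\delta<0$, $o_w=1$ and the label has no 2. In that case assign $(2)^*$ instead, which is vacant by (R). It has not been used, because the corner $(2)$ has $\delta<0$ and so is not double.

The word $(2)^*$ has all three letters unless the label is 1 on $q_0$ and $B$ elsewhere. At most one double word is thus left without an empty slot, and (4) is at most $F(Q)+1$. The number of NE is odd by the first part of Appendix A, and $F(Q)$ is odd. The bound follows.

*Subcase $W=2$.* Number the free bands so that $a_1\ge a_2$. In a pair of letters, $\ell$ and $o$ refer to the band in that position. In each coupled group, make the following assignments.

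| Irregular double word | Condition | Assigned word | Vacant by |
|---|---|---|---|
| $(B,o)$ | none | $(\ell,o)^*$ | (R) |
| $(o,B)$ | none | $(o,\ell)^*$ | (R) |
| $(B,\ell)$ | $\delta<0$ | $(o,\ell)$ | B.4(4) |
| $(\ell,B)$ | $\delta<0$ | $(\ell,o)$ | B.4(4) |
| $(B,\ell)$ | $\delta>0$ | $(\ell,\ell)$ | B.4(3), (4) |
| $(\ell,B)$ | $\delta>0$, row 5 unused | $(\ell,\ell)$ | B.4(3), (4) |
| $(\ell,B)$ | $\delta>0$, row 5 used | $(B,2)^*$ | (a) below |
| $(B,B)$ | $(\ell,\ell)$ not double | $(\ell,\ell)^*$ | (R) |
| $(B,B)$ | $(\ell,\ell)$ double | an edge with 2-end $(\ell,\ell)$ | (b) below |

An irregular edge with $\delta>0$ has $\beta<0$, and therefore $\ell_w=2$. This is used in rows 5 to 7.

(a) Here $\ell_1=\ell_2=2$. Compare the lower NE of $(2,B)$ with a supposed NE of $(B,2)^*$. We have $\Delta\nu>0$, and (5) gives $\Delta\xi_1>0>\Delta\xi_2$. Hence $a_1\Delta\nu<\Delta\mu<a_2\Delta\nu$, contradicting $a_1\ge a_2$.

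(b) The double corner $(\ell,\ell)$ has $\delta>0$. If it were $(1,1)$, then $\delta_0>0$, which forces $\ell_1=\ell_2=2$. So it contains a 2, and Lemma B.4(2) applies.

The assigned words are distinct from one another. To see that Lemma 3.3 has not used them, we check that no word starred in the table is itself a regular double word. In rows 1 and 2, the corner has $\delta<0$ if the edge does, and is vacant otherwise. In row 7, $(B,2)$ is irregular. In row 8, the condition ensures it.

Next we count the assigned words that lack a letter. Let $p=Q-2\ge1$ be the length of a label.

- If an assigned word lacks 2, its group has a label with no 2, at least one $B$, and 1 on $q_0$. There are at most $2^{p-1}-1$ such labels. The word is $(1,1)$, $(1,1)^*$ or the edge of row 9. When row 9 is used, $(\ell,\ell)$ is not vacant and has $\delta>0$, so rows 3 to 6 are unused. Each group therefore contributes at most two such words.
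- If an assigned word lacks 1, it is starred, and $q_0$ carries the only 1 of the original label. There are at most $2^{p-1}-1$ such labels. The word is $(2,2)^*$ or $(B,2)^*$.

Thus at most $2(2^p-2)$ double words in coupled groups remain without an empty slot.

The uncoupled groups supply the missing slots. None of their three-letter words has been used, and each such group has at most three NE by Lemma B.2.

- There are $2^p-2$ uncoupled labels containing both 1 and 2. For each, the five words with a $B$ are three-letter words, and the other four are not double. Among these five, the vacant words outnumber the double words by at least two.
- For the label $1\cdots1$, only $(B,B)$ can be double. If it is, one of the three-letter words $(B,2)$ and $(2,B)$ is vacant.
- For the label $2\cdots2$, no word is double.

The empty slots are therefore at least as numerous as the double words, and (4) proves the theorem. ∎
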